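# How far must a fiber be relaxed? A Komlós bound for Markov bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a set of moves fails to connect the fibers of a log-linear model, one can let the Markov chain pass through tables that violate the constraints. We determine, up to an absolute constant, how large the violation must be in the worst case. Any set of moves spanning the integer kernel of the design matrix connects every fiber once cells may drop to $-C$ times the largest Euclidean norm of a move. Adding and deleting single observations connects every fiber, while respecting cell bounds and structural zeros, once the sufficient statistics may deviate by $C$ times the largest Euclidean norm of a column of the design matrix. The constant $C$ is large, but it does not depend on the model, the table size or the sample size. Both results follow from a strengthening of the Komlós theorem in which a line segment is approximated by an entire lattice walk. We do not bound mixing times.

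## 1. Introduction

Exact conditional tests for log-linear models require samples from a *fiber*, the set of tables sharing the sufficient statistics of the data. Diaconis and Sturmfels (1998) showed that every model has a finite set of moves, a Markov basis, that connects all of its fibers. De Loera and Onn (2006) showed that these moves can be arbitrarily complicated even for three-way tables.

A common remedy is to keep simple moves and enlarge the state space. Allowing entries equal to $-1$ works for several formats of three-way tables (Bunea and Besag, 2000; Lee, 2018; Yoshida and Barnhill, 2023). Allowing small errors in the sufficient statistics works for graphs with given degrees (Jerrum and Sinclair, 1990) and for the Ising model (Martín del Campo et al., 2017).

Almendra-Hernández, De Loera and Petrović (2023), cited below as ADP, examined negative entries as a general method. They showed that the depth of relaxation required by a spanning set of moves cannot be bounded by the 1-norm of the design matrix. They also pointed out that, without general bounds, irreducibility has to be established separately for each model. Here we supply such bounds, through the following results.

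1. Every segment between lattice points is followed by a lattice walk whose error under a given matrix is at most a constant times the largest Euclidean column norm; see Theorem 3.3. The Komlós conjecture, proved by Guo, Fang and Lu (2026a), gives this accuracy for one point of the segment at a time.
2. A spanning set of moves of Euclidean norm at most $\rho$ needs negative entries of size only $O(\rho)$; see Theorem 4.1.
3. If the sufficient statistics are relaxed instead, a bound in terms of the design matrix does exist, and no moves have to be computed; see Theorem 4.3. For a hierarchical model with $r$ marginal tables it is $O(\sqrt r)$, with any cell bounds and structural zeros.
4. Both relaxation bounds are optimal in the worst case up to a constant factor; see Theorem 4.5.

Section 2 defines the two relaxations. Section 3 reviews the relevant discrepancy theory and states the lattice walk theorem, and Section 4 applies it to fibers. Section 5 lists open problems. Known results are labelled as Propositions, and the proofs of the new ones are in Appendix A.

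## 2. Log-linear models, fibers, and two relaxations

We write a table with $D$ cells as a vector in $\mathbb Z^D$, and read inequalities, minima and maxima of vectors entrywise. A log-linear model is given by an integer design matrix $A$ with $D$ columns. Its fibers are
$$\mathcal F(b)=\{u\in\mathbb Z^D_{\ge0}: Au=b\}.$$
A *move* is an element of $\ker_{\mathbb Z}A$. For a real matrix $B$, let $\rho(B)$ be the largest Euclidean norm of a column. For a finite set of moves $\mathcal M$, let $\rho(\mathcal M)$ be the largest Euclidean norm of a move.

**Definition 2.1** (ADP, Definition 4.1). Let $S$ be a set of cells. A set of moves $\mathcal M$ is a *$(-q,S)$-Markov basis* if any two tables in a common fiber are joined by a walk with steps in $\pm\mathcal M$ whose entries are at least $-q$ on $S$ and nonnegative elsewhere. If $S$ contains all cells, we speak of a *$(-q)$-Markov basis*.

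The second relaxation keeps the cells feasible. Let $\mathcal R\subseteq\mathbb Z_{\ge0}^D$ be a product of integer intervals, possibly unbounded. It encodes the sampling constraints, with the interval $\{0\}$ standing for a structural zero.

**Definition 2.2.** The *fiber with tolerance $\tau$* is
$$\mathcal F_{\mathcal R}(b;\tau)=\{u\in\mathcal R:\|Au-b\|_\infty\le\tau\}.$$
Thus $\mathcal F_{\mathcal R}(b;0)$ is the constrained fiber itself.

**Example 2.3.** Consider $3\times3$ tables with structural zeros on the diagonal and all row and column sums equal to one. There are two such tables, and no $2\times2$ move applies to either. Start from the table supported on $(1,2),(2,3),(3,1)$. Alternately delete and add an observation in the cells
$$(1,2),\ (1,3),\ (2,3),\ (2,1),\ (3,1),\ (3,2).$$
This reaches the other table with tolerance $1$.

## 3. Lattice walks near a segment

The segment between two tables in a fiber satisfies every constraint except integrality. Both relaxations therefore lead to the question of how closely a lattice walk can follow a segment.

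### 3.1. What does discrepancy theory already provide?

**Proposition 3.1** (Guo, Fang and Lu, 2026a, Theorem 1.1). *There is an absolute constant $\kappa$ such that every real matrix $B$ admits a vector $\chi$ with entries $\pm1$ and $\|B\chi\|_\infty\le\kappa\rho(B)$.*

The rounding theorem of Lovász, Spencer and Vesztergombi (1986) turns this into the following statement.

**Proposition 3.2.** *For every $B\in\mathbb R^{m\times n}$ and $y\in\mathbb R^n$ there is an $x$ with $x_j\in\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$ for all $j$ and $\|B(x-y)\|_\infty\le\kappa\rho(B)$.*

Roundings of nearby points can differ in many coordinates, so this does not produce a walk. Filling the gaps by repeated bisection adds an error in every round and loses a logarithmic factor.

Rearrangement theorems do produce walks. Take $N$ vectors in $\mathbb R^m$ of Euclidean norm at most $\rho$ that sum to zero. The Steinitz lemma orders them so that all partial sums have norm at most $m\rho$ (Grinberg and Sevast'yanov, 1980). The work of Banaszczyk (2012) gives maximum norm $O(\rho\sqrt{\log(mN)})$. Both bounds grow with the size of the table.

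### 3.2. Can the roundings be joined?

They can, with no dependence on the dimensions. From now on $C$ is a sufficiently large absolute constant, and
$$\ell(n)=(n+2)^{C\log\log(n+2)}.$$

**Theorem 3.3.** *Let $B\in\mathbb R^{m\times n}$ and $z\in\mathbb Z^n$. There is a walk from $0$ to $z$ with steps $\pm e_j$ such that each of its points $x$ satisfies $\min(0,z)\le x\le\max(0,z)$ and*
$$\|B(x-tz)\|_\infty\le C\rho(B)\qquad\text{for some }t\in[0,1].$$
*The walk can be chosen with at most $\|z\|_\infty\,\ell(n)$ steps.*

The theorem contains Proposition 3.1, up to the value of the constant. Take $z=\mathbf 1$ and two consecutive points $x,x'$ with parameters $t\le\frac12\le t'$. Then $(t'-t)\|B\mathbf 1\|_\infty\le(2C+1)\rho(B)$, so $\|B(2x-\mathbf 1)\|_\infty\le(6C+2)\rho(B)$.

The theorem also rules out high barriers between colorings of low discrepancy.

**Corollary 3.4.** *If $\chi,\chi'\in\{\pm1\}^n$ satisfy $\|B\chi\|_\infty,\|B\chi'\|_\infty\le d$, then single sign changes lead from $\chi$ to $\chi'$ through vectors $\psi$ with $\|B\psi\|_\infty\le d+2C\rho(B)$.*

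Our walk may change a coordinate back and forth, so it is not a rearrangement in the sense of Steinitz. This makes no difference for irreducibility.

**Remark 3.5.** The matrix potential in the proof, and its second-order analysis, are adapted from the spectral signing method of Guo, Fang and Lu (2026b); see also Akbas and Sra (2026) and Anand and Chen (2026). Holding large rows fixed goes back to Beck and Fiala (1981), and charging the error of a row to its remaining variance appears in Bansal, Dadush and Garg (2019).

These methods reach one vertex of the cube. To travel between vertices, we use the fact that the admissible slack vectors form a convex set. We round a block of coordinates so carefully that four times its effect on the slacks would still be admissible. Convexity then allows any block to be undone and rounded differently while the others stay in place. This reduces the number of fractional coordinates along a whole path at once.

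## 4. Relaxation of cells and of margins

### 4.1. How negative must the cells become?

Every spanning set of moves is a $(-q)$-Markov basis for some $q$ (Sturmfels, 1996, Chapter 12; ADP, Proposition 4.2). The next theorem gives a value of $q$. Let $I_A$ be the toric ideal of the model, in variables $p_1,\dots,p_D$, and let $I_{\mathcal M}$ be the ideal generated by the binomials of the moves in $\mathcal M$.

**Theorem 4.1.** *Let $\mathcal M$ be finite with $\operatorname{span}_{\mathbb Z}\mathcal M=\ker_{\mathbb Z}A$, and put $q=\lfloor C\rho(\mathcal M)\rfloor$. Any two tables $u,v$ in a common fiber are joined by a walk with steps in $\pm\mathcal M$ whose points $x$ satisfy*
$$\min(u,v)-q\mathbf 1\le x\le\max(u,v)+q\mathbf 1.$$
*Moreover, $\mathcal M$ is a $(-q,S)$-Markov basis, where $S$ is the set of cells on which at least two moves are nonzero, and*
$$(p_1\cdots p_D)^q\,I_A\subseteq I_{\mathcal M}.$$

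The estimate is two-sided, so it also covers bounded fibers if the upper bounds are relaxed by $q$. It shows that examples like those of ADP's Theorem 4.3 must involve long moves. A large number of cells or parameters is never an obstruction by itself.

Hierarchical models have short spanning sets. Choose a minimal non-face $G$ of the simplicial complex, two levels of each variable in $G$, and one level of each other variable. The associated *basic move* has alternating entries $\pm1$ on the resulting $2^{|G|}$ cells.

**Corollary 4.2.** *If every minimal non-face of a hierarchical model has at most $g$ elements, then its basic moves form a $(-q)$-Markov basis with $q=\lfloor C2^{g/2}\rfloor$. This holds for any number of variables and levels.*

Graphical models have $g=2$, and the no-three-way interaction model has $g=3$. For the latter, the statement asked for in Problem 5.1 of ADP thus holds with an absolute constant in place of $1$. Our method does not give the value $1$.

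### 4.2. Could we relax the margins instead?

Some models have no short spanning set. Relaxing the sufficient statistics removes the need for one.

**Theorem 4.3.** *Let $A$, $\mathcal R$ and $b$ be arbitrary. Any $u,v\in\mathcal F_{\mathcal R}(b;0)$ are joined inside $\mathcal F_{\mathcal R}(b;C\rho(A))$ by additions and deletions of single observations. If they differ in $n$ cells, at most $\|u-v\|_\infty\,\ell(n)$ steps are needed.*

*If $u$ and $v$ have the same total, they are also joined inside $\mathcal F_{\mathcal R}(b;2C\rho(A))$ by transfers of single observations between cells.*

**Example 4.4.** A hierarchical model with $r$ marginal tables has $\rho(A)=\sqrt r$. Tolerance $C\sqrt k$ therefore suffices for the no-$k$-way interaction model, whatever the levels, cell bounds and structural zeros.

Likewise, two simple $k$-uniform hypergraphs with the same degrees are joined by single edge insertions and deletions, through simple hypergraphs whose degrees are all within $C\sqrt k$ of the prescribed ones.

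Theorem 4.3 gives a sampler that requires no basis computation. Suppose that $\Omega=\mathcal F_{\mathcal R}(b;C\rho(A))$ is finite, as it is when $\mathbf 1$ lies in the row span of $A$. Let $\pi$ be a positive weight on $\Omega$, for instance $\pi(x)=\prod_j1/x_j!$.

> **Algorithm 1: Metropolis sampling with relaxed margins.** Start at the observed table $x$ and repeat:
> 1. Draw $y$ uniformly from $\{x\pm e_j:1\le j\le D\}$.
> 2. If $y\in\Omega$, replace $x$ by $y$ with probability $\min\{1,\pi(y)/\pi(x)\}$.
> 3. If $Ax=b$, record $x$.

The chain is reversible for $\pi$, and the communicating class of the data contains the whole constrained fiber. By the ergodic theorem, the empirical distribution of the recorded tables converges almost surely to $\pi$ conditioned on that fiber.

### 4.3. Are the bounds sharp?

Both are, even when all entries involved lie in $\{0,\pm1\}$.

**Theorem 4.5.** *Let $r=4^k$ with $k\ge1$.*

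*(a) There is a log-linear model with a lattice basis $\mathcal M$ of $\{0,\pm1\}$-vectors such that $\rho(\mathcal M)=\sqrt{2r+2}$ and $\mathcal M$ is not a $(-q)$-Markov basis for any $q<\sqrt r/2$.*

*(b) The independence model of $r$ binary variables has $\rho(A)=\sqrt r$. With suitable structural zeros, it has a fiber that additions and deletions do not connect with any tolerance below $\sqrt r/4$.*

## 5. Discussion

Theorems 4.1 and 4.3 reduce a proof of irreducibility to the computation of a Euclidean norm. They do not say how quickly the chain mixes or how often it returns to the fiber. Our constant, of order $10^{11}$, is also far too large to use as a tuning parameter.

**Problem 5.1.** What is the smallest constant for which the error bound in Theorem 3.3 holds?

**Problem 5.2.** Can $\ell(n)$ be replaced by a polynomial, and can the walk be found in polynomial time?

**Problem 5.3.** Is tolerance of order $\sqrt r$ ever necessary for hierarchical models without structural zeros or cell bounds?

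## Appendix A. Proofs

### A.1. Proof of Theorem 3.3

The main case is $z=\mathbf 1\in\mathbb Z^N$, and by scaling we may assume $\rho(B)\le1$. Put
$$\widetilde B=\frac1{\sqrt2}\begin{pmatrix}B\\-B\end{pmatrix},$$
with rows $a_i$ and entries $a_{ij}$. Then $\sum_i a_{ij}^2\le1$ for every $j$. It suffices to find a walk in $\{0,1\}^N$ whose points satisfy $\widetilde Bx\le t\widetilde B\mathbf 1+O(1)\mathbf 1$ for some $t\in[0,1]$.

We start from the diagonal of the cube and repeatedly replace the current path by one lying in faces of smaller dimension. Throughout, $T=10^{10}$. A coordinate is *fractional* if it lies in $(0,1)$.

#### Step 1. Admissible pairs

For $F\subseteq[N]$ and a row $i$, define the scale
$$\omega_i(F)=\max\Big\{\omega\ge0:\sum_{j\in F}\min(a_{ij}^2,\omega^2)\ge T\omega^2\Big\}.$$
It is nondecreasing in $F$, and
$$\sum_{j\in F}\min(a_{ij}^2,\omega^2)\le T\omega^2\quad\text{for }\omega\ge\omega_i(F),\text{ with equality at }\omega=\omega_i(F).\tag{1}$$
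Taking $\omega$ slightly above $\omega_i(F)$ shows that at most $T$ indices $j\in F$ have $|a_{ij}|>\omega_i(F)$.

When $F$ is understood we write $\omega_i$. Row $i$ is *large* if $\omega_i>1$, *small* if $0<\omega_i\le1$, and *spent* if $\omega_i=0$. Put
$$c_{ij}=\operatorname{sgn}(a_{ij})\min(|a_{ij}|,\omega_i),\qquad p_i=(c_{ij}^2)_{j\in F}.$$
The entries of $p_i$ sum to $T\omega_i^2$. A large row has $c_{ij}=a_{ij}$ and $\sum_{j\in F}a_{ij}^2>T$, so there are at most $|F|/T$ large rows.

For $x\in[0,1]^N$, let $\theta_{ij}=1-x_j$ if $a_{ij}\ge0$, and $\theta_{ij}=x_j$ otherwise. Define
$$R_i(F,\omega,x)=T\omega+\sum_{j\in F}\Big[(|a_{ij}|-\omega)_+\,\theta_{ij}+\frac{\min(a_{ij}^2,\omega^2)}{\omega}\,x_j(1-x_j)\Big],$$
where the fraction is $0$ at $\omega=0$. The *reserve* of row $i$ is $R_i^F(x)=R_i(F,\omega_i(F),x)$.

**Lemma A.1.** *If row $i$ is not large for $F$, and $G\subseteq F$, then for $x,x'\in[0,1]^N$,*
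$$0\le R_i^G(x)\le R_i^F(x)\le2T,\qquad |R_i^F(x)-R_i^F(x')|\le2T\|x-x'\|_\infty.$$

*Proof.* Each bracket is nonnegative and continuous in $\omega\ge0$. Away from $\omega\in\{0,|a_{ij}|\}$, its derivative in $\omega$ is at least $-\min(a_{ij}^2,\omega^2)/\omega^2$. By (1), $R_i(F,\omega,x)$ is therefore nondecreasing for $\omega\ge\omega_i(F)$, and likewise for $G$. Hence
$$R_i^G(x)\le R_i(G,\omega_i(F),x)\le R_i^F(x)\le R_i(F,1,x)\le T+T/4.$$
The partial derivatives of $R_i^F$ in $x$ have absolute sum at most $\sum_{j\in F}(|a_{ij}|-\omega_i)_++T\omega_i\le2T$. ∎

Given a vector $w$ indexed by the rows, define the *slack vector* $s^F(x,w)$ by
$$s_i^F(x,w)=\begin{cases}w_i-\langle a_i,x\rangle&\text{if $i$ is large},\\ w_i-\langle a_i,x\rangle+3T-R_i^F(x)&\text{otherwise}.\end{cases}$$
It is *separable*: it equals $w$ plus a sum of polynomials, each involving at most one coordinate of $x$.

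Let $\mathcal K_F$ be the set of vectors $s\ge0$ such that $s_i>0$ for all small rows and
$$W_F(s):=\sum_{i\text{ small}}\frac{p_ip_i^{\mathsf T}}{s_i^4}+\frac14\sum_{i\text{ large}}\operatorname{diag}(p_i)\preceq I.$$
The pair $(x,w)$ is *$F$-admissible* if $s^F(x,w)\in\mathcal K_F$.

**Lemma A.2.**

*(a) The set $\mathcal K_F$ is closed and convex. If $s\in\mathcal K_F$ and $s'\ge s$, then $s'\in\mathcal K_F$.*

*(b) An $F$-admissible pair satisfies $\widetilde Bx\le w+3T\mathbf 1$.*

*(c) The pair $(x,\widetilde Bx)$ is $F$-admissible for every $F$.*

*(d) An $F$-admissible pair is $G$-admissible for every $G\subseteq F$.*

*Proof.* (a) The function $s^{-4}$ is convex and decreasing for $s>0$. The matrix inequality forces $s_i^4\ge\|p_i\|_2^2>0$ for small rows, which gives closedness.

(b) Reserves are nonnegative.

(c) If a small row has $s_i\ge T$, then Cauchy–Schwarz gives
$$s_i^{-4}p_ip_i^{\mathsf T}\preceq T^{-4}\,T\omega_i^2\operatorname{diag}(p_i)\preceq\tfrac14\operatorname{diag}(p_i).\tag{2}$$
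For $w=\widetilde Bx$, large rows have slack $0$ and all other rows have slack at least $T$. Thus $W_F\preceq\frac14\sum_i\operatorname{diag}(p_i)\preceq\frac14I$.

(d) Passing from $F$ to $G$ does not increase any entry $c_{ij}^2$ with $j\in G$. There are three cases for the slack.

- A row that is not large for $F$ is not large for $G$, and its slack does not decrease, by Lemma A.1. Spent rows stay spent.
- A row that is large for both sets keeps its slack.
- A row that is large only for $F$ has slack at least $T$ for $G$. It is then spent, or (2) applies to it.

Let $\xi\ge0$ be supported on $G$. Comparing row by row gives $\xi^{\mathsf T}W_G\xi\le\xi^{\mathsf T}W_F\xi\le\|\xi\|_2^2$. Since $W_G$ has nonnegative entries, $W_G\preceq I$. ∎

#### Step 2. Many directions preserve admissibility

We identify $\mathbb R^F$ with the vectors in $\mathbb R^N$ supported on $F$.

**Lemma A.3.** *Let $s\in\mathcal K_F$ and $x\in[0,1]^N$. There is a subspace $V\subseteq\mathbb R^F$ of codimension at most $|F|/50$ such that, for each $h\in V$, the vector*
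$$s(t)=s+4\big(s^F(x+th,w)-s^F(x,w)\big)$$
*lies in $\mathcal K_F$ for all sufficiently small $|t|$.*

The curve $s(t)$ is polynomial in $t$ and does not depend on $w$.

*Proof.* Require $\langle a_i,h\rangle=0$ for all large rows. These are at most $|F|/T$ conditions, and they keep the slacks of those rows constant. The slack of a spent row does not depend on the coordinates in $F$, because its reserve cancels the linear term.

The slack of a small row stays positive for small $|t|$. Differentiating it gives
$$s_i'(0)=-4\langle g_i,h\rangle,\qquad s_i''(0)=\frac8{\omega_i}\sum_{j\in F}c_{ij}^2h_j^2,\tag{3}$$
where $g_{ij}=c_{ij}+c_{ij}^2(1-2x_j)/\omega_i$. Note that $|g_{ij}|\le2|c_{ij}|$.

It remains to preserve the matrix inequality. Join two indices of $F$ if both lie in the support of $p_i$ for some small row $i$. The matrix $W_F(s(t))$ is block diagonal over the components of this graph, and each block depends only on the corresponding coordinates of $h$. A block whose largest eigenvalue is below $1$ at $t=0$ needs no condition.

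Fix a component $E$ whose block $W(t)$ has largest eigenvalue $1$ at $t=0$. Every $j\in E$ lies in the support of some small row, since otherwise the block would be a single entry of size at most $1/4$. Below, $i$ ranges over the small rows supported in $E$.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W(0)$, with orthonormal eigenvectors $\xi_1,\xi_2,\dots$. By the Perron–Frobenius theorem, $\lambda_1$ is simple and we may take $\xi_1>0$. Put
$$v_i=p_i/s_i^2,\qquad \mu_i=\langle v_i,\xi_1\rangle^2>0,\qquad \sigma_i=s_i'(0)/s_i.$$
Testing $\sum_iv_iv_i^{\mathsf T}\preceq I$ on the all-ones vector gives
$$T^2\sum_i(\omega_i/s_i)^4\le|E|.\tag{4}$$
We impose three families of linear conditions on $h$.

*First family.* Call row $i$ *tight* if $\omega_i/s_i>10^{-4}$, and require $\langle g_i,h\rangle=0$ for every tight row. By (4), there are at most $10^{-4}|E|$ tight rows.

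*Second family.* Require $\langle\xi_k,W'(0)\xi_1\rangle=0$ whenever $\lambda_k>1/2$, including $k=1$. The large rows contribute at most $I/4$ to $W(0)$. By Weyl's inequality, the number of these conditions is at most the number of eigenvalues of $\sum_iv_iv_i^{\mathsf T}$ exceeding $1/4$. By (4), this is at most
$$4\sum_i\|v_i\|_2^2\le4T\sum_i(\omega_i/s_i)^4\le4|E|/T.$$

The largest eigenvalue $\lambda(t)$ of $W(t)$ is smooth near $0$, and now $\lambda'(0)=0$. The perturbation formula for a simple eigenvalue gives
$$\lambda''(0)=\xi_1^{\mathsf T}W''(0)\xi_1+2\sum_{k\ge2}\frac{\langle\xi_k,W'(0)\xi_1\rangle^2}{1-\lambda_k}\le\xi_1^{\mathsf T}W''(0)\xi_1+4\|W'(0)\xi_1\|_2^2.$$
Here
$$\xi_1^{\mathsf T}W''(0)\xi_1=\sum_i\mu_i\Big(20\sigma_i^2-\frac{4s_i''(0)}{s_i}\Big),\qquad W'(0)\xi_1=-4\sum_i\sigma_i\langle v_i,\xi_1\rangle v_i.$$
Since $\sum_iv_iv_i^{\mathsf T}\preceq I$, we have $\|W'(0)\xi_1\|_2^2\le16\sum_i\mu_i\sigma_i^2$. Substituting (3) and using the first family of conditions, we obtain
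$$\lambda''(0)\le\sum_i\mu_i\Big(84\sigma_i^2-\frac{4s_i''(0)}{s_i}\Big)=h_E^{\mathsf T}(U-\Lambda)h_E,$$
where
$$U=1344\sum_{i\text{ not tight}}\frac{\mu_i}{s_i^2}\,g_ig_i^{\mathsf T},\qquad \Lambda=32\sum_i\frac{\mu_i}{\omega_is_i}\operatorname{diag}(p_i).$$

*Third family.* The diagonal matrix $\Lambda$ is positive definite on $\mathbb R^E$. The bound $g_{ij}^2\le4c_{ij}^2$ and the definition of tightness give $U_{jj}\le168\cdot10^{-4}\Lambda_{jj}$. Hence the positive semidefinite matrix $\Lambda^{-1/2}U\Lambda^{-1/2}$ has trace at most $0.0168|E|$, and at most that many of its eigenvalues are $1$ or larger. Require $\Lambda^{1/2}h_E$ to be orthogonal to their eigenvectors.

Under all these conditions, either $h_E=0$ and the block is constant, or $\lambda'(0)=0$ and $\lambda''(0)<0$. In both cases $W(t)\preceq I$ for small $|t|$. Summing over components and including the large rows, the number of conditions is at most
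$$(5/T+10^{-4}+0.0168)\,|F|\le|F|/50.\qquad∎$$

#### Step 3. Rounding one block

**Lemma A.4.** *Let $n\ge100$ and $0<\eta\le1$. Suppose that $(x,w)$ is admissible for two sets $F_1,F_2$, each of size at most $n$, and let $J\subseteq F_1\cap F_2$. There is a sequence $x=y^0,\dots,y^k$ in $[0,1]^N$, with $k\le25/\eta^2$, such that:*

1. *all terms agree outside $J$, and consecutive terms differ by at most $\eta$ in each coordinate;*
2. *$y^k$ has at most $n/10$ fractional coordinates in $J$;*
3. *every term $y$ satisfies, for both $F=F_1$ and $F=F_2$,*
$$s^F(x,w)+4\big(s^F(y,w)-s^F(x,w)\big)\in\mathcal K_F.\tag{5}$$

*Proof.* The point $y^0=x$ satisfies (5). Suppose that the current term $y$ has a set $J'$ of more than $n/10$ fractional coordinates in $J$. Consider all $h\in\mathbb R^{J'}$ such that
$$\|h\|_\infty\le\eta,\qquad y+h\in[0,1]^N,\qquad\langle y-\tfrac12\mathbf 1,h\rangle=0,$$
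and such that $y+h$ satisfies (5) for both sets. These vectors form a compact set containing $0$. Choose $h$ in it maximizing $\|h\|_2^2$, and let $y+h$ be the next term.

Call $j\in J'$ *free* if $|h_j|<\eta$ and $y_j+h_j$ is fractional. Suppose that more than $n/20$ coordinates are free. Apply Lemma A.3 to both sets at the point $y+h$, with $s$ equal to the corresponding vector in (5). Since $2n/50+1\le n/20$, some nonzero $h'$ supported on the free coordinates lies in both subspaces and is orthogonal to $y-\frac12\mathbf 1$. Then $h\pm th'$ are both feasible for small $t>0$, and one of them is longer than $h$. This is a contradiction.

So more than $n/20$ coordinates move by exactly $\eta$ or become integral. By the orthogonality condition, the quantity
$$\sum_{j\in J}(y_j-\tfrac12)^2+\eta^2\,\#\{j\in J:y_j\in\{0,1\}\}$$
increases by at least $\eta^2n/20$. It always lies in $[0,5n/4]$, so the construction stops within $25/\eta^2$ steps. ∎

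#### Step 4. Moving a whole path into smaller faces

Fix $0<\eta\le1$. An *$(n,\tau)$-path of length $L$* consists of pairs $(x^0,w^0),\dots,(x^L,w^L)$ and sets $F_1,\dots,F_L$ of size at most $n$, such that:

- $x^l\in[0,1]^N$, $x^0=0$ and $x^L=\mathbf 1$;
- $w^l=t_l\widetilde B\mathbf 1+\tau\mathbf 1$ for some $t_l\in[0,1]$;
- $x^{l-1}$ and $x^l$ are equal and integral outside $F_l$, and $\|x^l-x^{l-1}\|_\infty\le\eta$;
- both $(x^{l-1},w^{l-1})$ and $(x^l,w^l)$ are $F_l$-admissible.

**Lemma A.5.** *Let $n\ge100$ and $\varepsilon=(\kappa+2T)\eta$. If there is an $(n,\tau)$-path of length $L$, then there is a $(3n/4,\tau+\varepsilon)$-path of length at most $202L/\eta^2$.*

*Proof.* **Splitting each step.** Consider a step from $(x,w)$ to $(x',w')$ with set $F$, and put $d=x'-x$. Group the indices of $F$ into pairs, with at most one singleton. Associate the vector $\widetilde B(d_je_j-d_{j'}e_{j'})$ to a pair $(j,j')$, and $\widetilde Bd_je_j$ to a singleton $j$. These vectors have Euclidean norm at most $2\eta$.

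Signing them by Proposition 3.1 gives a partition $F=P\sqcup Q$ that separates every pair and satisfies
$$|P|,|Q|\le\frac{n+1}2,\qquad\big\|\widetilde Bd_Q-\tfrac12\widetilde Bd\big\|_\infty\le\kappa\eta.\tag{6}$$
Here $d_Q$ equals $d$ on $Q$ and $0$ elsewhere. Put $\bar x=x+d_Q$ and $\bar w=(w+w')/2$. The point $\bar x$ is within $\eta$ of both $x$ and $x'$ in each coordinate. By (6) and Lemma A.1,
$$s^F(\bar x,\bar w+\varepsilon\mathbf 1)\ge\tfrac12s^F(x,w)+\tfrac12s^F(x',w').\tag{7}$$

**Rounding each point.** For $0<l<L$, the fractional coordinates of $x^l$ lie in $F_l\cap F_{l+1}$. The partitions of these two sets divide them into four blocks, some possibly empty. Apply Lemma A.4 to each block separately, always starting from $(x^l,w^l)$ and using the sets $F_l,F_{l+1}$.

Let $\hat x^l$ be the point obtained by giving each block its final values. The endpoints $x^0$ and $x^L$ have four empty blocks and are unchanged.

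**Joining the rounded points.** Return to the step from $x$ to $x'$. Each of $P$ and $Q$ contains two blocks of $x$ and two blocks of $x'$. Pass from $\hat x$ to $\hat x'$ as follows, treating one block at a time.

1. Run backwards the sequences of the two blocks of $x$ in $Q$.
2. Replace $x_Q$ by $x'_Q$ in one step.
3. Run the sequences of the two blocks of $x'$ in $Q$.
4. Run backwards the sequences of the two blocks of $x$ in $P$.
5. Replace $x_P$ by $x'_P$ in one step.
6. Run the sequences of the two blocks of $x'$ in $P$.

This takes at most $8\cdot25/\eta^2+2\le202/\eta^2$ steps, each changing every coordinate by at most $\eta$. Pair the points before operation 2 with $w+\varepsilon\mathbf 1$, those between operations 2 and 5 with $\bar w+\varepsilon\mathbf 1$, and those after operation 5 with $w'+\varepsilon\mathbf 1$. These vectors have the required form, and the choices agree where consecutive steps of the old path meet.

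**Admissibility.** Write $s=s^F(x,w)$ and $s'=s^F(x',w')$. Giving one block of $x$ the values of a term of its sequence changes the slack by a vector $\delta$ with $s+4\delta\in\mathcal K_F$, by (5). By separability, changes on disjoint blocks add.

Before operation 2, the slack is therefore
$$\varepsilon\mathbf 1+s+\sum_{k=1}^4\delta_k\ \ge\ \frac14\sum_{k=1}^4(s+4\delta_k),$$
and it lies in $\mathcal K_F$ by Lemma A.2(a). The same argument, with $x'$, applies after operation 5.

Between these operations, the current point is $\bar x$ with two blocks of $x$ in $P$ and two blocks of $x'$ in $Q$ modified. Since $\bar x$ agrees with $x$ on $P$ and with $x'$ on $Q$, these modifications change the slack exactly as they do at $x$ and $x'$. By (7), the slack is at least
$$\frac{s+s'}2+\delta_1+\delta_2+\delta_1'+\delta_2'=\frac14\sum_{k=1}^2\big[(s+4\delta_k)+(s'+4\delta_k')\big]\in\mathcal K_F.$$
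Thus all the new pairs are $F$-admissible.

**The new sets.** During operations 1–3, use the set consisting of $Q$ and the fractional coordinates of $\hat x$ in $P$. During operations 4–6, use $P$ and the fractional coordinates of $\hat x'$ in $Q$. In each case all other coordinates are constant and integral.

Each new set has size at most $(n+1)/2+n/5\le3n/4$. It is contained in $F$, so Lemma A.2(d) gives admissibility for it. ∎

#### Step 5. Conclusion

Take $\eta=1/\lceil\log(N+2)\rceil$. By Lemma A.2(c), the points $x^l=l\eta\mathbf 1$, with $w^l=\widetilde Bx^l$ and $F_l=[N]$, form an $(N,0)$-path of length $1/\eta$.

At most $4\log N$ applications of Lemma A.5 produce a $(100,\tau)$-path with $\tau\le4(\kappa+2T)$. Its length is at most
$$\eta^{-1}(202/\eta^2)^{4\log N}=(N+2)^{O(\log\log(N+2))}.$$

Round every point of this path down. Consecutive rounded points differ only in $F_l$, so we can join them by at most $100$ single changes within $F_l$. Every vertex $x$ visited in doing so differs from $x^l$ only in $F_l$. Since $|a_{ij}|\le1$, Lemma A.2(b) gives
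$$\widetilde Bx\le t_l\widetilde B\mathbf 1+(4\kappa+11T+100)\mathbf 1.$$
This proves the case $z=\mathbf 1$, with error constant $C_0=\sqrt2\,(4\kappa+11T+100)$.

For general $z\ne0$, put $K=\|z\|_\infty$. Round the points $kz/K$, for $0\le k\le K$, to lattice points $z^k$ by Proposition 3.2. They lie in the box between $0$ and $z$, and $z^0=0$, $z^K=z$. Consecutive points differ by at most $2$ in each coordinate.

Write $z^k-z^{k-1}$ as a sum of at most $2n$ signed unit vectors without cancellation, and apply the case just proved to their images under $B$. The resulting walk from $z^{k-1}$ to $z^k$ stays in the box between these points. Its image is within $C_0\rho(B)$ of the segment $[Bz^{k-1},Bz^k]$, and hence within $(C_0+\kappa)\rho(B)$ of $[0,Bz]$. Concatenating the $K$ walks proves the theorem. ∎

**Remark A.6.** Propositions 3.1 and 3.2 are needed only for the stated length. Any partition into nearly equal halves satisfies (6) with $N$ in place of $\kappa$. Taking $\eta=N^{-2}$ then gives bounded error and length $N^{O(\log N)}$. A general $z$ is handled by repeating the $j$th signed column $|z_j|$ times. The connectivity statements of this paper therefore do not depend on those propositions.

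### A.2. Proof of Corollary 3.4

Apply Theorem 3.3 with $z=(\chi'-\chi)/2$. Each point $x$ of the walk gives a sign vector $\psi=\chi+2x$. The vector $B\psi$ is within $2C\rho(B)$ of a convex combination of $B\chi$ and $B\chi'$. ∎

### A.3. Proof of Theorem 4.1

Let $B$ have the moves of $\mathcal M$ as its columns, and choose an integer vector $z$ with $v-u=Bz$. Map the walk of Theorem 3.3 to tables by $x\mapsto u+Bx$. The steps of the new walk lie in $\pm\mathcal M$, and each table is within $C\rho(\mathcal M)$ of some $(1-t)u+tv$ in maximum norm. Since the entries are integers, the two-sided estimate follows.

If at most one move is nonzero on a cell, the entry of that cell is an affine function of a single coordinate $x_j$. This coordinate stays between $0$ and $z_j$, so the entry stays between its values in $u$ and $v$. Hence $\mathcal M$ is a $(-q,S)$-Markov basis.

Finally, adding $q\mathbf 1$ to every table gives a walk through nonnegative tables. The difference of the monomials of two consecutive tables lies in $I_{\mathcal M}$. Summing these differences gives $(p_1\cdots p_D)^q(p^u-p^v)\in I_{\mathcal M}$, and the binomials $p^u-p^v$ generate $I_A$. ∎

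### A.4. Proof of Corollary 4.2

Basic moves have norm at most $2^{g/2}$, so it is enough to know that they span the integer kernel. This is standard (compare Hoşten and Sullivant, 2002), and we include the argument.

For each variable, use the lattice basis $f_1=e_1$ and $f_a=e_a-e_1$ for $a\ge2$. The tensors $f_{i_1}\otimes\cdots\otimes f_{i_k}$ form a basis of the integer tables. Associate to each the set $G=\{l:i_l\ne1\}$.

Summing out a variable sends $f_1$ to $1$ and every other $f_a$ to $0$. The margin on a face $F$ therefore kills the tensors with $G\not\subseteq F$ and sends the others to distinct basis elements. So the kernel is spanned by the tensors for which $G$ is a non-face.

Given such a tensor, choose a minimal non-face inside $G$ and expand all remaining factors in the standard basis. This writes the tensor as a signed sum of basic moves. ∎

### A.5. Proof of Theorem 4.3

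Apply Theorem 3.3 with $B=A$ and $z=v-u$, restricted to the $n$ cells where $u$ and $v$ differ. The tables $u+x$ lie between $\min(u,v)$ and $\max(u,v)$, and hence in $\mathcal R$. Since $Az=0$, they satisfy $\|A(u+x)-b\|_\infty\le C\rho(A)$.

If the totals agree, write $v-u$ as a sum of vectors $e_{j'}-e_j$ with $u_j>v_j$ and $u_{j'}<v_{j'}$. Apply Theorem 3.3 to the columns $A(e_{j'}-e_j)$, with $z=\mathbf 1$. These columns sum to zero and have norm at most $2\rho(A)$. Performing any subset of the transfers leaves the table between $\min(u,v)$ and $\max(u,v)$. ∎

### A.6. Proof of Theorem 4.5

Let $H$ be the $k$th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$. It is symmetric with entries $\pm1$, and it satisfies $H^2=rI$ and $H\mathbf 1=\sqrt r\,\mathbf 1$. For every $y\in\mathbb Z^r$,
$$\big\|H(y-\tfrac12\mathbf 1)\big\|_\infty\ge r^{-1/2}\big\|H(y-\tfrac12\mathbf 1)\big\|_2=\big\|y-\tfrac12\mathbf 1\big\|_2\ge\frac{\sqrt r}2.\tag{8}$$

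(a) Let $B=[\,H\mid-\mathbf 1\,]$. Consider tables
$$(x,x',y,y')\in\mathbb Z^{r+1}\times\mathbb Z^{r+1}\times\mathbb Z^r\times\mathbb Z^r$$
with sufficient statistics $x+x'$, $y+y'$ and $y-Bx$. The moves $(e_j,-e_j,Be_j,-Be_j)$ form a lattice basis of the kernel, and each has norm $\sqrt{2r+2}$.

The vector $z=(1,\dots,1,\sqrt r)$ satisfies $Bz=0$, so $(0,z,0,0)$ and $(z,0,0,0)$ lie in one fiber. Along any walk between them we have $y=Bx$ and $y'=-y$, and at some point $x_{r+1}=\sqrt r/2$. At that point
$$y=H\big((x_1,\dots,x_r)-\tfrac12\mathbf 1\big).$$
By (8), some entry of $y$ or $y'$ is at most $-\sqrt r/2$.

(b) Label the cells by $\{\pm1\}^r$. Make every cell a structural zero except the $r$ columns of $H$ and the two cells $\pm\mathbf 1$. Let $u$ have one observation in each column of $H$. Let $v$ have $(r+\sqrt r)/2$ observations in cell $\mathbf 1$ and $(r-\sqrt r)/2$ in cell $-\mathbf 1$. These tables have the same one-way margins.

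On any walk from $u$ to $v$, the count in cell $\mathbf 1$ minus the count in cell $-\mathbf 1$ equals $\sqrt r/2$ at some point. Let $y$ list the counts in the columns of $H$ at that point. The differences between the two marginal counts of each variable then form the vector $Hy+\frac{\sqrt r}2\mathbf 1$, whereas their prescribed value is $\sqrt r\,\mathbf 1$.

The deviation is $H(y-\frac12\mathbf 1)$. By (8), some marginal count is off by at least $\sqrt r/4$. ∎
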